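# Tight Best-of-Both-Worlds Regret for Heavy-Tailed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes whose losses have only a bounded $\alpha$-th moment, $\alpha\in(1,2]$ (HTMDPs). Existing Best-of-Both-Worlds (BoBW) bounds for this problem exceed the minimax rate by at least a factor of the horizon $H$. With unknown transitions, their stochastic bounds also grow as $\log^2T$. We propose an algorithm, `HT-Switch`, that removes both defects.

With known transitions, its adversarial regret is $\mathcal O(\sigma(SA)^{1-1/\alpha}(HT)^{1/\alpha})$, which is minimax optimal up to an absolute constant. Unknown transitions add $\widetilde{\mathcal O}(\sigma HS\sqrt{AT})$, a lower-order term for every $\alpha<2$. In both settings the stochastic regret is $\mathcal O(\log T)$, with no sign condition on the losses. The heavy-tail term of the stochastic bound is a sum over gaps. Its horizon factor is $H^{1/(\alpha-1)}$ when the losses within an episode are independent and $H^{\alpha/(\alpha-1)}$ when they may be dependent, and we prove that both factors are optimal.

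## 1 Introduction

In routing, trading and other sequential decision problems, a few extreme outcomes can dominate the total cost. A standard model for such feedback assumes only that each loss satisfies $\mathbb E|\ell|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$. The learner may also be unsure whether the loss distributions are fixed or chosen by an adversary. A BoBW algorithm (Bubeck & Slivkins, 2012) handles both cases without being told which one it faces.

Chen et al. (2026) gave the first BoBW algorithms for HTMDPs. Their bounds contain large powers of the horizon $H$ and of the numbers $S,A$ of states and actions. Their result for unknown transitions also requires truncated losses to have nonnegative means. Zhao et al. (2026) removed this condition and reduced the powers of $S$ and $A$, obtaining the best bounds we know of. Their adversarial bound is still a factor $H$, times logarithms, above the minimax rate. Their stochastic bound for unknown transitions is still of order $\log^2T$.

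**Challenges.** *i)* The two existing approaches lose in different regimes. A regularizer on occupancy measures pays for every state downstream of a suboptimal action, which puts powers of $S$ into the gap-dependent bound. Policy optimization pays for each loss at every earlier step, which costs horizon factors in the worst case. *ii)* A sum of $H$ independent losses has a bounded part of size $H\sigma$ and heavy-tailed noise of size only $H^{1/\alpha}\sigma$. A single moment bound charges both at the heavy-tailed rate. *iii)* Upper occupancy bounds have an additive error of order $(\log T)/t$, even along transitions that never occur, and these errors sum to $\log^2T$. We therefore ask:

> ***Can one algorithm for HTMDPs attain the exact minimax rate together with $\mathcal O(\log T)$ stochastic regret?***

**Our Contributions.** The answer is yes for all $\alpha\in(1,2]$ with known transitions, and for all $\alpha\in(1,2)$ and large $T$ with unknown transitions.

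- With known transitions, `HT-Switch` attains the minimax rate up to an absolute constant. For independent losses, it also gains a factor $H$ in the heavy-tail term of the gap-dependent bound (Theorem 4.1).
- With unknown transitions, both heavy-tail terms are unchanged. The $\sqrt T$ term gains a factor $H$ over Zhao et al. (2026), and every term of the stochastic bound is $\mathcal O(\log T)$ (Theorem 5.1).
- We prove lower bounds that match the heavy-tail terms in both regimes (Theorem 4.2).

**Table 1.** Main terms of the regret bounds. Here $q=\frac{\alpha}{\alpha-1}$, $\mathsf M=\sigma(SA)^{1/q}(HT)^{1/\alpha}$, $\mathsf G=\sigma^q\omega_\Delta(\alpha)\log T$ and $\iota=\log(2S^2AT^2)$; $\omega_\Delta$ is defined in Section 3.2. The factor $\Gamma^q$ equals $H^{q-1}$ for independent losses and $H^q$ for dependent losses, which Zhao et al. allow. The last column omits gap-free terms and constants that depend on $\alpha$.

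| Transitions | Work | Adversarial | Stochastic |
|---|---|---|---|
| Known | Chen et al. | $HS^{2-2/\alpha}A^{2-3/\alpha+1/\alpha^2}\mathsf M$ | $H^qS^2A^{2-1/\alpha}\mathsf G$ |
| Known | Zhao et al. | $\widetilde{\mathcal O}(H\mathsf M)$ | $H^q\mathsf G$ |
| Known | **Theorem 4.1** | $\mathsf M$ | $\Gamma^q\mathsf G+\sigma^2H^2\omega_\Delta(2)\log T$ |
| Unknown | Chen et al. | $\widetilde{\mathcal O}(HS^{3-2/\alpha}A^{3-3/\alpha+1/\alpha^2}\mathsf M+\sigma HS\sqrt{AT})$ | $H^{q+1}S^3A^{3-1/\alpha}\mathsf G\log T+\cdots$ |
| Unknown | Zhao et al. | $\widetilde{\mathcal O}(H\mathsf M+\sigma H^2S\sqrt{AT})$ | $H^q\mathsf G+\sigma^2H^4S^2A\log^2T/\Delta_{\min}+\cdots$ |
| Unknown | **Theorem 5.1** | $\mathsf M+\sigma HS\sqrt{AT\iota}$ | $\Gamma^q\mathsf G+\sigma^2H^4S^2A\,\iota/\Delta_{\min}$ |
| Both | **Lower bound** | $\mathsf M$ | $\Gamma^q\mathsf G$ |

## 2 Related Works

**Heavy-Tailed Online Decision Making.** Bubeck et al. (2013) determined the rates for stochastic heavy-tailed bandits, and Zhuang & Sui (2021) gave upper and lower bounds for stochastic HTMDPs. Huang et al. (2022) obtained BoBW bandit guarantees by Follow-The-Regularized-Leader (FTRL) with the $1/\alpha$-Tsallis entropy and probability-dependent truncation. Zhao et al. (2025) offset the truncation bias by a bonus. We use both ideas.

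**BoBW MDPs.** For bounded losses, Jin & Luo (2020) and Jin et al. (2021) use occupancy measures. Dann et al. (2023) use policy optimization with the propagated bonuses of Luo et al. (2021). Chen et al. (2026) extend the first approach to heavy tails, and Zhao et al. (2026) extend the second.

Our policy optimization routine takes three ideas from Dann et al. and Zhao et al. (2026): occupancy-dependent learning rates, centered estimates, and bonuses that vanish at deterministic policies. Our fallback routine builds on Zimin & Neu (2013), Rosenberg & Mansour (2019) and Jin et al. (2020).

**Switching and Truncated Models.** De Rooij et al. (2014) and Banerjee et al. (2024) switch to a worst-case algorithm once an observable regret measure becomes large, under full information. Treating insufficiently explored states optimistically goes back at least to R-max (Brafman & Tennenholtz, 2002). Qiao et al. (2022) and Li & Tsuchiya (2026) cut rarely observed transitions to obtain multiplicative model estimates. Our part is a regret certificate for heavy-tailed bandit feedback that is sharp enough for such a switch, together with a fallback whose heavy-tail term is optimal.

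## 3 Preliminaries

**Notations.** Let $q=\alpha/(\alpha-1)\ge2$. We write $[x]_\tau=\max\{-\tau,\min\{x,\tau\}\}$ for clipping. The history after episode $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. In our theorems and proofs, $\mathcal O(\cdot)$ hides only absolute constants, which do not depend on $\alpha$.

### 3.1 Episodic MDPs with Heavy-Tailed Losses

There are $S$ states in nonempty layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, together with $A\ge2$ actions and $T\ge2$ episodes. A fixed kernel $P$ moves the state from each layer to the next. An *edge* is a triple $e=(s,a,s')$ with $s\in\mathcal S_h$, $s'\in\mathcal S_{h+1}$ and $h<H$. We write $P(e)=P(s'\mid s,a)$.

In episode $t$, the learner chooses a policy $\pi_t$. The environment chooses an $\mathcal F_{t-1}$-measurable law for a loss table $\ell_t$, subject to
$$\mathbb E_t|\ell_t(s,a)|^\alpha\le\sigma^\alpha\quad\text{for all }(s,a).$$
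Given $\mathcal F_{t-1}$, the table is independent of the trajectory. The learner sees the trajectory and the losses along it. The means $\mu_t=\mathbb E_t\ell_t$ lie in $[-\sigma,\sigma]$.

**Dependence Within an Episode.** We treat two models at once.

- *Independent losses.* The entries of $\ell_t$ are conditionally independent. This corresponds to a fresh draw at each step, as in the protocol of Chen et al. (2026). Set $\Gamma=H^{1/\alpha}$.
- *Dependent losses.* The joint law is arbitrary, as in Zhao et al. (2026). Set $\Gamma=H$.

The learner knows $\alpha$, $\sigma$ and $\Gamma$. The choice $\Gamma=H$ is always valid.

**Regret Metric.** Let $\rho_t(s,a)$ be the probability that $\pi_t$ visits $(s,a)$. Define $\mathring\rho$ in the same way for a fixed deterministic policy $\mathring\pi$. Then
$$\mathrm{Reg}_T(\mathring\pi)=\mathbb E\sum_{t=1}^T\langle\rho_t-\mathring\rho,\mu_t\rangle .$$

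### 3.2 Adversarial and Self-Bounding Regimes

The adversarial regime imposes no further condition. For the other regime, let $\mathcal Z=\{(s,a):a\ne\mathring\pi(s)\}$ and $N(z)=\mathbb E\sum_t\rho_t(z)$.

**Definition 3.1** (Zimmert & Seldin, 2021; Jin et al., 2021). The environment is $(\mathring\pi,\Delta,C_{\rm sb})$-self-bounding, for $\Delta:\mathcal Z\to(0,\infty)$ and $C_{\rm sb}\ge0$, if
$$\mathrm{Reg}_T(\mathring\pi)\ge\sum_{z\in\mathcal Z}\Delta(z)N(z)-C_{\rm sb}.$$

We write $\omega_\Delta(p)=\sum_{z\in\mathcal Z}\Delta(z)^{-1/(p-1)}$ and $\Delta_{\min}=\min_{z\in\mathcal Z}\Delta(z)$. A stochastic environment with a unique optimal action at each state satisfies the definition with $\Delta=Q^*-V^*$ and $C_{\rm sb}=0$.

## 4 HTMDPs with Known Transitions

### 4.1 Algorithm and Results

`HT-Switch` alternates between two routines. `Cert-PO` is a policy optimization method that reports a *charge* after each episode, and its expected total charge bounds its regret. `HT-LOB` is a fallback method based on lower occupancy bounds.

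We state the routines in a form that also covers Section 5. `Cert-PO` receives a set $\mathcal E$ of *trusted* edges and edge weights $P^-\le P^+$ that vanish outside $\mathcal E$. `HT-LOB` receives edge weights $\underline P$. **With known transitions, all edges are trusted and $P^-=P^+=\underline P=P$.**

Set $D=3H\sigma$. For $j\in\{1,2\}$, set
$$(p_1,v_1)=(\alpha,4\Gamma\sigma),\qquad(p_2,v_2)=(2,D),\qquad q_j=\frac{p_j}{p_j-1},\qquad\bar d_j=\frac{\sigma}{200A^{1/q_j}}.$$

---

**Algorithm 1: one episode of `Cert-PO`.** The stored variables $G(s,a)$ and $\beta_j(s)$ are initially zero.

1. For $h=1,\dots,H$ and each $s\in\mathcal S_h$, do the following.

   (a) Set $x^\pm(s_1)=1$. For $h>1$, set
   $$x^\pm(s)=\sum_{s'\in\mathcal S_{h-1}\text{ active}}\ \sum_ax^\pm(s')\,\pi(a|s')\,P^\pm(s',a,s).$$

   (b) Set $d_j(s)=v_j^{p_j}\big(x^+(s)\beta_j(s)\big)^{1-p_j}$, which is $\infty$ if the product is zero. Set $\delta_j(s)=\min\{d_j(s),\bar d_j\}$ and $\beta_j'(s)=\beta_j(s)+\delta_j(s)/q_j$. Call $s$ *active* if $d_j(s)\le\bar d_j$ for both $j$.

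   (c) Let $\pi(\cdot|s)$ be the action distribution $y$ that minimizes
   $$\langle y,G(s,\cdot)\rangle-60\sum_jq_j\beta_j'(s)\Big(\sum_ay_a^{1/p_j}-1\Big).$$
   Let $a^\dagger=a^\dagger(s)$ be an action of largest probability.

   (d) Set $\kappa(s)=1-x^-(s)/x^+(s)$ if $s$ is active, and $\kappa(s)=0$ otherwise. Set
   $$b(s)=65\sum_j\delta_j(s)\sum_{a\ne a^\dagger}\pi(a|s)^{1/p_j}+3D\kappa(s)\big(1-\pi(a^\dagger|s)\big).$$

2. Play $\pi$. Let $k\in\{0,\dots,H\}$ be the largest index such that $s_1,\dots,s_k$ are active and the edges traversed between them are trusted. For $h\le k$, set
$$R_h=\sum_{i=h}^k\big(\ell(s_i,a_i)+2\sigma-b(s_i)\big).$$

3. For each active $s\in\mathcal S_h$ and each $a\ne a^\dagger$, set
$$\tau(s,a)=x^+(s)\sum_j\beta_j(s)\pi(a|s)^{1/p_j},\qquad\zeta(s,a)=\sum_j\delta_j(s)\pi(a|s)^{-1/q_j},$$
$$g(s,a)=\frac{\mathbb 1\{h\le k,\,s_h=s\}}{x^+(s)}\left(\frac{\mathbb 1\{a_h=a\}}{\pi(a|s)}-\frac{\mathbb 1\{a_h=a^\dagger\}}{\pi(a^\dagger|s)}\right)[R_h]_{\tau(s,a)}-2\zeta(s,a)-D\kappa(s).$$
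All other entries of $g$ are zero.

4. Update $G\leftarrow G+g$ and $\beta_j\leftarrow\beta_j'$. Report the charge $\chi=\sum_{h\le k}b(s_h)+D\,\mathbb 1\{k<H\}$.

---

**Algorithm 2: `HT-LOB` with block length $L$.** Set $\theta=q/L$, $\beta=\sigma\theta^{-1/\alpha}$ and $G=0$. These variables are separate from those of Algorithm 1. In each episode, do the following.

1. Let $\Omega$ be the set of $y\in\mathbb R_{\ge0}^{S\times A}$ that have mass one on each layer and satisfy
$$\sum_{a'}y(s',a')\ge\sum_{s,a}y(s,a)\underline P(s,a,s')\quad\text{for all }s'\ne s_1.$$
If $\Omega$ is empty, play any policy and skip the remaining steps.

2. Let $y$ minimize $\langle y,G\rangle-60q\beta\sum_z(y(z)+\theta)^{1/\alpha}$ over $\Omega$. Play $\pi(a|s)\propto y(s,a)$, choosing arbitrarily at states of zero mass.

3. Compute the lower occupancy bound: $\underline y(s_1,a)=\pi(a|s_1)$ and $\underline y(s',a')=\pi(a'|s')\sum_{s,a}\underline y(s,a)\underline P(s,a,s')$.

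4. Coordinatewise, set $w=y+\theta$, $\tau=\beta w^{1/\alpha}$ and $\zeta=\sigma^\alpha\tau^{1-\alpha}$. Add to $G$ the vector
$$g(z)=\frac{\mathbb 1\{z\text{ visited}\}\big([\ell(z)]_{\tau(z)}-\sigma\big)-2\sigma\big(w(z)-\underline y(z)\big)}{w(z)}-\zeta(z).$$

---

**Algorithm 3: `HT-Switch` with budget function $B$.** Start with $i=0$ and repeat until the episodes run out.

- If the sum of all charges so far is below $B(2^i)$, play one episode of `Cert-PO`.
- Otherwise, run a new copy of `HT-LOB` for $L=2^i$ episodes and increase $i$ by one. `Cert-PO` keeps its variables during this block.

---

With known transitions we take $B(L)=\sigma(SA)^{1/q}(HL)^{1/\alpha}$, so the algorithm does not need to know $T$.

**Theorem 4.1 (BoBW Guarantees with Known Transitions).** There is an absolute constant $c$ such that `HT-Switch` satisfies both of the following.

**1. Adversarial Regime.** For every environment and every $\mathring\pi$,
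$$\mathrm{Reg}_T(\mathring\pi)\le\mathcal O\big(\sigma(SA)^{1-1/\alpha}(HT)^{1/\alpha}\big).$$

**2. Self-Bounding Regime.** Under Definition 3.1,
$$\mathrm{Reg}_T(\mathring\pi)\le\mathcal O\Big(W_\alpha+C_{\rm sb}^{1/\alpha}W_\alpha^{1-1/\alpha}+W_2+\sqrt{C_{\rm sb}W_2}+U\Big),\tag{1}$$
where
$$W_\alpha=(c\Gamma\sigma)^q\omega_\Delta(\alpha)\log T,\qquad W_2=\sigma^2H^2\omega_\Delta(2)\log T,\qquad U=\sigma HSA\big((c\Gamma)^q+H^2\big)\log T.$$

For the lower bounds, call an algorithm *consistent* if its regret is $o(T^\gamma)$ for every $\gamma>0$ on each stochastic instance of the given loss model with unique optimal actions.

**Theorem 4.2 (Lower Bounds).** The following hold in each loss model, even when $P$ is known.

1. Let $S\ge H\ge2$ and $T\ge SA/H$. Every algorithm has regret at least $\frac1{50}\sigma(SA)^{1-1/\alpha}(HT)^{1/\alpha}$ on some stochastic instance.
2. Let $H\ge3$, $r\ge1$ and $S\ge(r+1)(H-1)$. Let $\Delta_1,\dots,\Delta_r\in(0,\sigma/4]$ satisfy $\sum_i(\sigma/\Delta_i)^{q-1}\ge SA$. There is a stochastic instance in which $r$ suboptimal pairs have these gaps and all others have gap $\sigma$, and on which every consistent algorithm satisfies
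$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge\Big(\frac{\Gamma\sigma}{12}\Big)^q\omega_\Delta(\alpha).$$

The proofs are in Appendices A and B.

**Remark 4.3 (Tightness).** The adversarial bound is optimal in all parameters. For $\alpha<2$, the term $W_\alpha$ dominates $W_2+U$ as $\Delta_{\min}\to0$. Its coefficient of $\omega_\Delta(\alpha)\log T$ is then optimal up to multiplying $\sigma$ by an absolute constant. This is a statement about the coefficient; we do not claim optimality on every individual MDP.

Stochastic gaps are at most $2H\sigma$, so $W_2\le(2H\sigma)^q\omega_\Delta(\alpha)\log T$. Thus $W_2$ never exceeds the order of the main term of Zhao et al. (2026).

### 4.2 Challenges and Core Technical Insights

**An Observable Certificate.** Let $Z$ be the total charge. The regret of `Cert-PO` is at most $\mathbb EZ$ (Lemma A.2). A fallback block starts only after $Z$ has reached that block's budget, so all blocks together cost $\mathcal O(\mathbb EZ)$. The switching rule also keeps $Z$ below $5B(T)$. It therefore suffices for `Cert-PO` to be sharp in the self-bounding regime and for `HT-LOB` to be sharp in the worst case.

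**Two Scales.** We split a return into noise, whose $\alpha$-norm is at most $v_1$, and a part bounded by $v_2=D$. Each part has its own Tsallis regularizer and its own share of the clipping threshold. The bounded part then contributes only to $W_2$. Each action is compared with the most likely action, and both are clipped at the same threshold. As a result, the most likely action needs no bonus.

**Capped Bonuses.** Capping the growth of $\beta_j(s)$ keeps $b(s)\le\sigma$. The modified means $\mu+2\sigma-b$ are then nonnegative, so cutting a trajectory at an inactive state is optimistic. Bonuses reach earlier states through the observed return, without a Bellman recursion on an estimated model. A single potential inequality, (8) below, bounds both the learning-rate part of the bonuses and the number of cuts at inactive states.

## 5 HTMDPs with Unknown Transitions

### 5.1 Algorithm for the Unknown Transition Case

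Only the inputs and the budget change. Let $n_t(s,a)$ and $n_t(e)$ count visits and traversals before episode $t$, and let $\iota=\log(2S^2AT^2)$. For $e=(s,a,s')$ with $n_t(s,a)\ge1$, put $\widehat P_t(e)=n_t(e)/n_t(s,a)$.

The trusted edges and their weights are
$$\mathcal E_t=\{e:n_t(e)\ge(108H^2)^2\iota\},\qquad\varepsilon_t(e)=\sqrt{\iota/n_t(e)},\qquad P_t^\pm(e)=(1\pm\varepsilon_t(e))^2\widehat P_t(e).$$
The fallback uses
$$\underline P_t(e)=\max_{t'\le t}\Big(\sqrt{\widehat P_{t'}(e)}-\sqrt{\iota/n_{t'}(s,a)}\Big)_+^2,$$
where terms with $n_{t'}(s,a)=0$ are zero. The budget is
$$B(L)=\sigma(SA)^{1/q}(HL)^{1/\alpha}+\sigma HS\sqrt{AL\iota}.$$

### 5.2 Main Result

**Theorem 5.1 (BoBW Guarantees with Unknown Transitions).** With these inputs, `HT-Switch` satisfies both of the following.

**1. Adversarial Regime.** For every environment and every $\mathring\pi$,
$$\mathrm{Reg}_T(\mathring\pi)\le\mathcal O\Big(\sigma(SA)^{1-1/\alpha}(HT)^{1/\alpha}+\sigma HS\sqrt{AT\iota}\Big).$$

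**2. Self-Bounding Regime.** Under Definition 3.1, the bound (1) holds with the same $W_\alpha$ and with
$$W_2=\sigma^2H^4\Big(S\,\omega_\Delta(2)+\frac{S^2}{\Delta_{\min}}\Big)\iota,\qquad U=\sigma HSA\big((c\Gamma)^q+H^2\big)\log T+\sigma H^5S^2A\,\iota.$$
In particular, the regret is $\mathcal O(\log T)$, with an instance-dependent constant, on every stochastic instance with unique optimal actions.

**Remark 5.2 (Tightness with Unknown Transitions).** Let $\alpha<2$. The first adversarial term dominates when $T\ge A\,(H^{2\alpha-2}S^2\iota^\alpha)^{1/(2-\alpha)}$. For such $T$ and $H\ge2$, Theorem 4.2 shows that the minimax regret is
$$\Theta\big(\sigma(SA)^{1-1/\alpha}(HT)^{1/\alpha}\big),$$
whether or not $P$ is known.

At $\alpha=2$, our bound exceeds the lower bound $\Omega(\sigma H\sqrt{SAT})$ (Domingues et al., 2021) by a factor $\sqrt{S\iota}$. Li & Tsuchiya (2026) remove the factor $\sqrt S$ for bounded losses fixed in advance.

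**Technical Innovations.** On trusted edges the model error is multiplicative. `Cert-PO` pays for this error only in proportion to the probability of deviating from its most likely action. Summing these payments edge by edge avoids the harmonic sum that produces a second logarithm (Lemma A.3).

`HT-LOB` shifts the losses to have nonpositive means, after which a lower occupancy bound is enough for optimism. Its transition cost is the mass missing from that bound. It needs neither restarts within a block nor an additive burn-in term (Lemma A.4).

## 6 Conclusion

We gave a BoBW algorithm for HTMDPs whose heavy-tail terms match lower bounds in both regimes and whose stochastic regret is $\mathcal O(\log T)$, with known or unknown transitions. Several questions remain. We have not shown that $W_2$, $U$ or the $\sqrt T$ term are optimal, and at $\alpha=2$ the first and last of these are no longer of lower order. As in the earlier BoBW results for HTMDPs, the logarithmic bound needs unique optimal actions, and the learner must know $\alpha$ and $\sigma$.

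## Appendix A. Proof of the BoBW Guarantees

We prove Theorems 4.1 and 5.1 together. Three auxiliary lemmas are collected in Section A.6. We often use $q^{1/q}\le3/2$.

### A.1 Regret Decomposition

With known transitions, call every episode *good* and set $\varepsilon_t=0$. With unknown transitions, call episode $t$ *good* if
$$\Big|\sqrt{\widehat P_{t'}(e)}-\sqrt{P(e)}\Big|\le\sqrt{\iota/n_{t'}(s,a)}$$
for all $t'\le t$ and all edges $e=(s,a,s')$ with $n_{t'}(s,a)\ge1$. The good episodes form an initial segment, and whether $t$ is good is determined by $\mathcal F_{t-1}$.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound, the displayed inequality therefore fails with probability at most $2e^{-\iota}$ for a fixed edge and sample size. A union bound shows that all episodes are good with probability at least $1-1/T$.

In a good episode,
$$(1-4\varepsilon_t(e))P_t^+(e)\le P_t^-(e)\le P(e)\le P_t^+(e),\qquad\varepsilon_t(e)\le\frac1{108H^2}\qquad(e\in\mathcal E_t),\tag{2}$$
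$$0\le P(e)-\underline P_t(e)\le4\sqrt{P(e)\,\iota/\max\{1,n_t(s,a)\}}\qquad(\text{all }e).\tag{3}$$
For (2), use $\sqrt{\iota/n_t(s,a)}=\varepsilon_t(e)\widehat P_t(e)^{1/2}$ and $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2\ge1-4\varepsilon$. For (3), use $P-\underline P_t\le2\sqrt P\,(\sqrt P-\sqrt{\underline P_t})$. The case $n_t(s,a)=0$ is immediate.

Let $\mathcal T$ and $\mathcal T'$ be the sets of good episodes played by `Cert-PO` and `HT-LOB`, respectively. Membership of $t$ in either set is determined by $\mathcal F_{t-1}$. Each episode contributes at most $2H\sigma$ to the regret, so
$$\mathrm{Reg}_T(\mathring\pi)\le\mathbb E\sum_{t\in\mathcal T}\langle\rho_t-\mathring\rho,\mu_t\rangle+\mathbb E\sum_{t\in\mathcal T'}\langle\rho_t-\mathring\rho,\mu_t\rangle+2H\sigma.\tag{4}$$
From now on, $Z=\sum_{t\in\mathcal T}\chi_t$. We drop the index $t$ when discussing a single episode.

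### A.2 Bounding the Regret of `Cert-PO`

Let $x(s)$ be the conditional probability of reaching $s$ along a path whose earlier states are active and whose edges are trusted. Clearly $x(s)\pi(a|s)\le\rho(s,a)$. Let $\bar\varepsilon$ be the sum of $\varepsilon(e)$ over the trusted edges of the trajectory.

**Lemma A.1.** In every episode of $\mathcal T$ and for every state $s$:

1. $x^-(s)\le x(s)\le x^+(s)\le2$ and $\kappa(s)\le1/(27H)$.
2. $x(s)\kappa(s)\le8\,\mathbb E_t[\mathbb 1\{s\text{ visited}\}\,\bar\varepsilon]$.
3. $0\le b(s)\le\sigma$, and hence $0\le\chi\le4H\sigma$.
4. If $s$ is active, then $\beta_j(s)\ge v_j\ge\delta_j(s)$ for both $j$.

*Proof.* The numbers $x^-(s)$, $x(s)$ and $x^+(s)$ are sums over the same paths $\gamma$. By (2), the three weights of a path satisfy
$$x_\gamma^+\ge x_\gamma\ge x_\gamma^-\ge\Big(1-4\sum_{e\in\gamma}\varepsilon(e)\Big)x_\gamma^+\ge\Big(1-\frac1{27H}\Big)x_\gamma^+.$$
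This proves part 1 and shows that $x_\gamma^+\le2x_\gamma$. Part 2 follows from
$$x(s)\kappa(s)\le x^+(s)-x^-(s)\le8\sum_\gamma x_\gamma\sum_{e\in\gamma}\varepsilon(e).$$

Since $\sum_a\pi(a|s)^{1/p_j}\le A^{1/q_j}$, we have $b(s)\le2\cdot\frac{65}{200}\sigma+\frac\sigma3\le\sigma$. This is part 3.

At an active state, $(x^+\beta_j/v_j)^{p_j-1}\ge v_j/\bar d_j\ge2$. As $0<p_j-1\le1$ and $x^+\le2$, this gives $\beta_j\ge v_j$. Finally, $\delta_j\le\sigma\le v_j$. ∎

**Lemma A.2 (Certificate).** $\mathbb E\sum_{t\in\mathcal T}\langle\rho_t-\mathring\rho,\mu_t\rangle\le\mathbb EZ$.

*Proof.* **Reduction to single states.** Set $\widetilde V=0$ at inactive states. At active states, define backwards
$$\widetilde Q(s,a)=\mu(s,a)+2\sigma-b(s)+\sum_{s':(s,a,s')\in\mathcal E}P(s'|s,a)\widetilde V(s'),\qquad\widetilde V(s)=\sum_a\pi(a|s)\widetilde Q(s,a).$$
Sums over successors are empty in layer $H$. Since $\mu+2\sigma-b\in[0,3\sigma]$, both functions take values in $[0,D]$. By the Markov property, $\widetilde Q(s,a)$ is the conditional mean of $R_h$ given $h\le k$, $s_h=s$ and $a_h=a$.

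For the learner,
$$\langle\rho,\mu\rangle+2H\sigma-\widetilde V(s_1)=\mathbb E_t\Big[\sum_{h\le k}b(s_h)+\sum_{h>k}\big(\mu(s_h,a_h)+2\sigma\big)\Big]\le\mathbb E_t\chi.\tag{5}$$

For the comparator, write $\mathring a=\mathring\pi(s)$ and $\mathring\rho(s)=\mathring\rho(s,\mathring a)$. Telescoping over layers gives
$$\widetilde V(s_1)-\langle\mathring\rho,\mu\rangle-2H\sigma=\sum_s\mathring\rho(s)\Big[\widetilde V(s)-\mu(s,\mathring a)-2\sigma-\sum_{s'}P(s'|s,\mathring a)\widetilde V(s')\Big].$$
Let $\mathrm{loc}(s)=\widetilde V(s)-\widetilde Q(s,\mathring a)$ at active states, and $\mathrm{loc}(s)=0$ otherwise. At an active state the bracket is at most $\mathrm{loc}(s)-b(s)$, because $\widetilde V\ge0$. At an inactive state it is at most $-\sigma\le-b(s)$. Adding (5) yields
$$\langle\rho-\mathring\rho,\mu\rangle\le\mathbb E_t\chi+\sum_s\mathring\rho(s)\big(\mathrm{loc}(s)-b(s)\big).$$
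It remains to prove $\mathbb E\sum_{t\in\mathcal T}\mathrm{loc}_t(s)\le\mathbb E\sum_{t\in\mathcal T}b_t(s)$ for each $s$.

Fix $s$ and suppress it from the notation. Put
$$\phi=\sum_j\delta_j\sum_{a\ne a^\dagger}\pi_a^{1/p_j},\qquad\phi'=D\kappa(1-\pi_{a^\dagger}).$$
Then $b=65\phi+3\phi'$. When $s$ is active, $\phi=\sum_{a\ne a^\dagger}\pi_a\zeta_a$.

**Bias.** Suppose $s$ is active and $a\ne a^\dagger$. Write $R_h=R^{(1)}+R^{(2)}$, where $R^{(1)}=\sum_{i=h}^k(\ell-\mu)(s_i,a_i)$ and $R^{(2)}\in[0,D]$. Condition on the whole trajectory, which determines $k$. Lemma A.7(1) then gives $\mathbb E|R^{(1)}|^\alpha\le v_1^\alpha$.

The threshold $\tau_a$ is the sum over $j$ of $\tau_{a,j}=x^+\beta_j\pi_a^{1/p_j}$. At an active state $\delta_j=d_j$, so $\sum_jv_j^{p_j}\tau_{a,j}^{1-p_j}=\zeta_a$. By Lemma A.7(2), whichever action was played at $s$,
$$\mathbb E\big|R_h-[R_h]_{\tau_a}\big|\le\zeta_a,\qquad\mathbb E\,[R_h]_{\tau_a}^2\le2\tau_a\zeta_a.\tag{6}$$

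Write $g_a=X_a-2\zeta_a-D\kappa$, where $X_a$ is the importance-weighted term. The event $\{h\le k,\,s_h=s\}$ has probability $x$, and $x/x^+\in[1-\kappa,1]$. Hence (6) gives
$$\big|\mathbb E_tX_a-(\widetilde Q_a-\widetilde Q_{a^\dagger})\big|\le2\zeta_a+D\kappa.$$
It follows that $\widetilde Q_a-\widetilde Q_{a^\dagger}-\mathbb E_tg_a\in[0,\,4\zeta_a+2D\kappa]$. For $a=a^\dagger$ this difference is zero. Writing $\mathbf e_{\mathring a}$ for the point mass at $\mathring a$, we obtain
$$\mathrm{loc}\le\mathbb E_t\langle\pi-\mathbf e_{\mathring a},g\rangle+4\phi+2\phi'.\tag{7}$$
This also holds when $s$ is inactive, since then $g=0$.

**Stability.** For active $s$ and $a\ne a^\dagger$, let
$$m_a=\sum_j\beta_j\pi_a^{-1/q_j}=\frac{\tau_a}{x^+\pi_a}.$$
Lemma A.1(4) gives $\zeta_a\le m_a$ and $D\kappa\le m_a$. Since $\pi_{a^\dagger}\ge\pi_a$, we also have $|X_a|\le m_a$. Thus $|g_a|\le4m_a$. By (6),
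$$\mathbb E_tX_a^2\le\frac{x}{(x^+)^2}\cdot\frac{2}{\pi_a}\cdot2\tau_a\zeta_a\le4m_a\zeta_a.$$
Consequently,
$$\mathbb E_tg_a^2\le8m_a\zeta_a+6m_a(2\zeta_a+D\kappa)\le20m_a(\zeta_a+D\kappa).$$
As $\beta_j'\ge\beta_j$, Lemma A.6 applies with $m=m_a$. The conditional mean of the stability term in Lemma A.5 is therefore at most $\phi+\phi'$. At an inactive state that term is zero.

**Summation.** The regularizer vanishes at $\mathbf e_{\mathring a}$. The penalty term of an episode is
$$60\sum_j\delta_j\Big(\sum_a\pi_a^{1/p_j}-1\Big)\le60\phi.$$
The iterates have positive coordinates, because the regularizer has infinite slope at zero. By induction over the finitely many episodes, they are bounded away from zero and the vectors $g$ are bounded, so all expectations exist.

Apply Lemma A.5 pathwise to $\mathcal T$, which is an initial segment of the episodes of `Cert-PO`. Taking expectations and using (7),
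$$\mathbb E\sum_{t\in\mathcal T}\mathrm{loc}_t\le\mathbb E\sum_{t\in\mathcal T}(65\phi_t+3\phi_t')=\mathbb E\sum_{t\in\mathcal T}b_t.\qquad∎$$

### A.3 Bounding the Charges

**Lemma A.3.** We have
$$\mathbb EZ\le\mathcal O\Big(\Gamma\sigma(\log T)^{1/q}\sum_{z\in\mathcal Z}N(z)^{1/\alpha}+H\sigma\sum_{z\in\mathcal Z}\sqrt{N(z)\log T}+\sigma HSA\big((1600\Gamma)^q+H^2\big)\log T+\Xi\Big).$$
Here $\Xi=0$ for known transitions, and otherwise
$$\Xi=\sigma H^2\sqrt\iota\,\Big(S\sqrt{\textstyle\sum_{z\in\mathcal Z}N(z)}+\sum_{z\in\mathcal Z}\sqrt{SN(z)}\Big)+\sigma H^5S^2A\,\iota.$$

*Proof.* In the first episode of `Cert-PO`, every state is inactive and $\chi=D$. Let $\mathcal T_+$ consist of the other episodes of $\mathcal T$. In each of them,
$$\mathbb E_t\chi\le\sum_{s\text{ active}}x(s)b(s)+D\sum_{s\text{ inactive}}x(s)+D\Pr(\text{an untrusted edge is traversed}\mid\mathcal F_{t-1}).$$

**A potential inequality.** For each $s$ and $j$, we claim that
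$$\sum_{t\in\mathcal T_+}x_t(s)\,\delta_{t,j}(s)^{q_j}\le q_jv_j^{q_j}\log_2T.\tag{8}$$
If $x^+>0$, then $\delta_j^{q_j-1}\le d_j^{q_j-1}=v_j^{q_j}/(x^+\beta_j)$. Since $x\le x^+$, in all cases
$$x\,\delta_j^{q_j}\le q_jv_j^{q_j}\,\frac{\beta_j'-\beta_j}{\beta_j}.$$
After the first episode $\beta_j=\bar d_j/q_j$, and each later increment is at most this value. The last fraction therefore lies in $[0,1]$, so it is at most $\log_2(\beta_j'/\beta_j)$. These logarithms telescope to at most $\log_2T$, which proves (8).

**First part of the bonus.** Because $a^\dagger$ has the largest probability,
$$\sum_{a\ne a^\dagger}\pi(a|s)^{1/p_j}\le\sum_{a\ne\mathring\pi(s)}\pi(a|s)^{1/p_j}.$$
For $(s,a)\in\mathcal Z$, Hölder's inequality and (8) give
$$\mathbb E\sum_{t\in\mathcal T_+}x\,\delta_j\,\pi(a|s)^{1/p_j}\le\Big(\mathbb E\sum_{t\in\mathcal T_+}x\,\pi(a|s)\Big)^{1/p_j}\Big(\mathbb E\sum_{t\in\mathcal T_+}x\,\delta_j^{q_j}\Big)^{1/q_j}\le\tfrac32v_j(\log_2T)^{1/q_j}N(s,a)^{1/p_j}.$$
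Summing over $\mathcal Z$ and $j$ gives the first two terms of the lemma.

**Inactive states.** An inactive state has $\delta_j=\bar d_j$ for some $j$. By (8),
$$\sum_{t\in\mathcal T_+}\sum_{s\text{ inactive}}x_t(s)\le S\sum_jq_j\Big(\frac{v_j}{\bar d_j}\Big)^{q_j}\log_2T=SA\big(q(800\Gamma)^q+2(600H)^2\big)\log_2T.$$
Multiplying by $D$ and using $q\le2^q$ gives the third term, which also absorbs the first charge. With known transitions, $\kappa=0$ and all edges are trusted, so that case is complete.

**Untrusted edges.** Each of the at most $S^2A$ edges is traversed $\mathcal O(H^4\iota)$ times before it becomes trusted. The total cost is $\mathcal O(\sigma H^5S^2A\iota)$.

**Second part of the bonus.** Let
$$Y_t=\sum_{h=1}^H\big(1-\pi_t(a^\dagger(s_h)\mid s_h)\big)\in[0,H].$$
Then $\mathbb E\sum_{t\in\mathcal T}Y_t\le\sum_{z\in\mathcal Z}N(z)$. By Lemma A.1(2), the remaining contribution to $\mathbb EZ$ is at most $24D\,\mathbb E\sum_{t\in\mathcal T}Y_t\bar\varepsilon_t$.

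Fix an edge $e$. Let $y_1,y_2,\dots$ be the values of $Y_t$ in those episodes of $\mathcal T$ that traverse $e$ while it is trusted. In the $i$-th such episode, $n_t(e)\ge i$. So $e$ contributes at most $\sqrt\iota\sum_iy_i/\sqrt i$ to $\sum_tY_t\bar\varepsilon_t$. Since $y_1+\dots+y_i\le Hi$,
$$\sum_i\frac{y_i}{\sqrt i}\le\sqrt H\sum_{i:y_i>0}\frac{y_i}{\sqrt{y_1+\dots+y_i}}\le2\sqrt{H\sum_iy_i}.\tag{9}$$

At most $S^2$ edges use an action of $\mathring\pi$, and each episode traverses fewer than $H$ edges. By Cauchy–Schwarz, the sum of (9) over these edges is at most $2HS\sqrt{\sum_{t\in\mathcal T}Y_t}$.

For an edge leaving $z\in\mathcal Z$, the right side of (9) is at most $2H\sqrt{n_{T+1}(e)}$. The sum over the edges leaving $z$ is at most $2H\sqrt{S\,n_{T+1}(z)}$. Jensen's inequality and $\mathbb E\,n_{T+1}(z)=N(z)$ now give the first term of $\Xi$. ∎

### A.4 Bounding the Regret of `HT-LOB`

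**Lemma A.4.** Given the history at the start of a block of length $L$, the expected regret over the good episodes played in that block is at most $\mathcal O(B(L))$.

*Proof.* If $HL<qSA$, the trivial bound suffices:
$$2\sigma HL\le2\sigma(HL)^{1/\alpha}(qSA)^{1/q}\le3B(L).$$
So assume $HL\ge qSA$. Then $SA\theta\le H$ and $\theta\le1/2$.

Since $\theta\le w\le3/2$ and $1/q\le1/\alpha$, we have coordinatewise
$$\tau\ge\sigma,\qquad\zeta\le\sigma,\qquad\sigma^2\le\tau\zeta,\qquad m:=\tau/w=\beta w^{-1/q}\ge\sigma.$$
Hölder's inequality gives $\sum_zw(z)^{1/\alpha}\le K:=(SA)^{1/q}(2H)^{1/\alpha}$.

In good episodes, the sets $\Omega$ decrease and contain $\mathring\rho$. Induction over layers gives $\underline y\le y$ and $\underline y\le\rho$. Both $y$ and $\rho$ have total mass $H$, so
$$\|w-\underline y\|_1=\|\rho-\underline y\|_1+SA\theta.\tag{10}$$
Put $\xi=\langle\rho+w,\zeta\rangle+2\sigma\|w-\underline y\|_1$.

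**Bias.** Let $\bar\mu=\mathbb E_t[\ell]_\tau$. Then $|\bar\mu|\le\sigma$ and $|\bar\mu-\mu|\le\zeta$. Using $-2\sigma\le\bar\mu-\sigma\le0$ and $\underline y\le\min\{\rho,w\}$,
$$\mathbb E_tg=\frac{\rho(\bar\mu-\sigma)-2\sigma(w-\underline y)}{w}-\zeta\le\bar\mu-\sigma-\zeta\le\mu-\sigma\le0.$$
Because $y\le w$ and $\mathbb E_tg\le0$,
$$\langle y,\mathbb E_tg\rangle\ge\langle w,\mathbb E_tg\rangle\ge\langle\rho,\mu-\sigma\rangle-\xi.$$
Since $\rho$ and $\mathring\rho$ have the same total mass, these two displays imply
$$\langle\rho-\mathring\rho,\mu\rangle\le\mathbb E_t\langle y-\mathring\rho,g\rangle+\xi.$$

**Stability.** We have $|g|\le2\tau/w+3\sigma\le5m$. Let $f=2\sigma(w-\underline y)+w\zeta$, so that $0\le f\le3\sigma w\le3\tau$. Since $\mathbb E_t[\ell]_\tau^2\le\sigma^\alpha\tau^{2-\alpha}=\tau\zeta$,
$$\mathbb E_t(wg)^2\le4\rho(\tau\zeta+\sigma^2)+2f^2\le8\rho\tau\zeta+6\tau f.$$
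Apply Lemma A.6 at the point $w$. The conditional mean of the stability term is at most
$$\sum_z\frac{\mathbb E_t(wg)^2}{20\tau}\le\sum_z(\rho\zeta+f)=\xi.$$

**Summation.** By Lemma A.5, the expected regret over the good episodes of the block is at most $60q\beta K+2\,\mathbb E\sum_t\xi_t$.

We have $\langle\rho,\zeta\rangle\le\langle w,\zeta\rangle+\sigma\|\rho-\underline y\|_1$ and $\langle w,\zeta\rangle=\sigma\theta^{1/q}\sum_zw(z)^{1/\alpha}$. Together with (10), this gives
$$\xi\le2\sigma\theta^{1/q}K+2\sigma SA\theta+3\sigma\|\rho-\underline y\|_1.$$
By the choice of $\theta$ and $\beta$,
$$q\beta=L\sigma\theta^{1/q}=\sigma q^{1/q}L^{1/\alpha},\qquad LSA\theta=qSA\le(qSA)^{1/q}(HL)^{1/\alpha}.$$
The regret is therefore at most
$$\mathcal O\big(\sigma(SA)^{1/q}(HL)^{1/\alpha}\big)+6\sigma\,\mathbb E\sum_t\|\rho_t-\underline y_t\|_1.$$

**Missing mass.** The last sum is zero when $P$ is known. Otherwise, the mass that $\underline y$ loses between layers $h$ and $h+1$ is
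$$\sum_{s\in\mathcal S_h,\,a}\underline y(s,a)\sum_{s'}(P-\underline P)(s,a,s').$$
By (3) and Cauchy–Schwarz,
$$\|\rho_t-\underline y_t\|_1\le4H\sum_{h<H}\ \sum_{s\in\mathcal S_h,\,a}\rho_t(s,a)\sqrt{\frac{|\mathcal S_{h+1}|\,\iota}{\max\{1,n_t(s,a)\}}}.$$
In expectation we may replace $\rho_t(s,a)$ by the visit indicator. If a pair is visited $n$ times in the block, the sum of $\max\{1,n_t(s,a)\}^{-1/2}$ over these visits is at most $3\sqrt n$. Hence
$$\mathbb E\sum_t\|\rho_t-\underline y_t\|_1\le12H\sum_{h<H}\sqrt{|\mathcal S_h||\mathcal S_{h+1}|AL\iota}\le12HS\sqrt{AL\iota}.\qquad∎$$

### A.5 Proof of Theorems 4.1 and 5.1

Let $I$ be the number of blocks that start in a good episode. If $I\ge1$, the switching rule gives $B(2^{I-1})\le Z$. Since $B(2L)\ge\sqrt2B(L)$, it follows that $\sum_{i<I}B(2^i)\le4Z$. Combining (4) with Lemmas A.2 and A.4,
$$\mathrm{Reg}_T(\mathring\pi)\le\mathcal O(\mathbb EZ)+2H\sigma.\tag{11}$$

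**Adversarial Bound.** Suppose `Cert-PO` is played while the block index is $i$. Then $2^i-1$ fallback episodes have already been played, so $2^i\le T$. The previous charges therefore sum to less than $B(T)$. By Lemma A.1(3) and $B(T)\ge H\sigma$,
$$Z\le B(T)+4H\sigma\le5B(T).$$
Inserting this into (11) proves part 1 of both theorems.

**Self-Bounding Bound.** Let $X=\sum_{z\in\mathcal Z}\Delta(z)N(z)$. Then $\sum_{z\in\mathcal Z}N(z)\le X/\Delta_{\min}$. For $p\in\{\alpha,2\}$, Hölder's inequality gives
$$\sum_{z\in\mathcal Z}N(z)^{1/p}\le\omega_\Delta(p)^{1-1/p}X^{1/p}.$$
By (11) and Lemma A.3, there is an absolute constant $c_0$ such that, for any $c\ge1600$,
$$\mathrm{Reg}_T(\mathring\pi)\le c_0\Big(\Gamma\sigma\big(\omega_\Delta(\alpha)\log T\big)^{1/q}X^{1/\alpha}+\sqrt{W_2X}+U\Big).\tag{12}$$
Here $W_2$ and $U$ are those of the respective theorem. Take $c=\max\{1600,6c_0\}$.

Definition 3.1 gives $X\le\mathrm{Reg}_T(\mathring\pi)+C_{\rm sb}$. If $\mathrm{Reg}_T(\mathring\pi)\le C_{\rm sb}$, then $X\le2C_{\rm sb}$, and (12) implies (1).

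Otherwise $X\le2\,\mathrm{Reg}_T(\mathring\pi)$, and one of the three terms in (12) is at least a third of the regret. Solving each of the three cases gives
$$\mathrm{Reg}_T(\mathring\pi)\le\max\{W_\alpha,\ 18c_0^2W_2,\ 3c_0U\}.$$
This also implies (1). ∎

### A.6 Auxiliary Lemmas

These facts are standard, and we prove them in the forms we use. Write $\mathcal D_\Psi$ for the Bregman divergence of $\Psi$.

**Lemma A.5 (FTRL).** Let $\Omega_1\supseteq\dots\supseteq\Omega_n$ be convex sets containing $y^*$. Let $\Psi_0=0$, and let $\Psi_1,\dots,\Psi_n$ be convex. Suppose $y_i$ minimizes $F_i(y)=\langle y,\sum_{i'<i}g_{i'}\rangle+\Psi_i(y)$ over $\Omega_i$, and $\Psi_i$ is differentiable at $y_i$. Then
$$\sum_i\langle y_i-y^*,g_i\rangle\le\Psi_n(y^*)+\sum_i\underbrace{(\Psi_{i-1}-\Psi_i)(y_i)}_{\text{penalty}}+\sum_i\underbrace{\sup_{y\in\Omega_i}\{\langle y_i-y,g_i\rangle-\mathcal D_{\Psi_i}(y,y_i)\}}_{\text{stability}}.$$

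*Proof.* Optimality gives $F_i(y)\ge F_i(y_i)+\mathcal D_{\Psi_i}(y,y_i)$ for $y\in\Omega_i$. So $\langle y_i,g_i\rangle$ is at most $F_i(y)+\langle y,g_i\rangle-F_i(y_i)$ plus the $i$-th stability term. Take $y=y_{i+1}$ for $i<n$ and $y=y^*$ for $i=n$. Then sum, using $F_i+\langle\cdot,g_i\rangle=F_{i+1}+\Psi_i-\Psi_{i+1}$. ∎

**Lemma A.6 (Stability).** Let $\psi(y)=-60\sum_jq_j\beta_jy^{1/p_j}$ on $[0,\infty)$, where $\beta_j\ge0$, $p_j\in(1,2]$ and $q_j=p_j/(p_j-1)$. Suppose $x>0$, $0<m\le\sum_j\beta_jx^{-1/q_j}$ and $|g|\le5m$. Then
$$\sup_{y\ge0}\{g(x-y)-\mathcal D_\psi(y,x)\}\le\frac{xg^2}{20m}.$$

*Proof.* For $0<y\le2x$,
$$\psi''(y)=60\sum_j\frac{\beta_j}{p_j}y^{1/p_j-2}\ge60\cdot2^{-5/2}\,\frac mx\ge\frac{10m}x.$$
Thus $\mathcal D_\psi(y,x)\ge5m(y-x)^2/x$ on $[0,2x]$. Maximizing the resulting quadratic gives the bound on this interval. For $y>2x$, convexity gives $\mathcal D_\psi(y,x)\ge5m(y-x)$, so the expression is nonpositive. ∎

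**Lemma A.7 (Moments and Clipping).**

1. For any fixed set $\mathcal J$ of at most $H$ state-action pairs, $\mathbb E_t\big|\sum_{z\in\mathcal J}(\ell_t-\mu_t)(z)\big|^\alpha\le(4\Gamma\sigma)^\alpha$.
2. Let $R=R^{(1)}+R^{(2)}$, where $\mathbb E|R^{(j)}|^{p_j}\le v_j^{p_j}$. Let $\tau_1,\tau_2>0$, $\tau=\tau_1+\tau_2$ and $\zeta=\sum_jv_j^{p_j}\tau_j^{1-p_j}$. Then $\mathbb E|R-[R]_\tau|\le\zeta$ and $\mathbb E[R]_\tau^2\le2\tau\zeta$.

*Proof.* Each centered loss has $\alpha$-norm at most $2\sigma$. For dependent losses, part 1 follows from Minkowski's inequality. For independent losses, it follows from the inequality of von Bahr & Esseen (1965): independent centered variables satisfy $\mathbb E|\sum_iX_i|^\alpha\le2\sum_i\mathbb E|X_i|^\alpha$ for $1\le\alpha\le2$.

For part 2, take expectations in
$$(|R|-\tau)_+\le\sum_j(|R^{(j)}|-\tau_j)_+\le\sum_j|R^{(j)}|^{p_j}\tau_j^{1-p_j}$$
and
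$$[R]_\tau^2\le2\sum_j\min\{|R^{(j)}|,\tau\}^2\le2\sum_j|R^{(j)}|^{p_j}\tau^{2-p_j}\le2\tau\sum_j|R^{(j)}|^{p_j}\tau_j^{1-p_j}.\qquad∎$$

## Appendix B. Proof of the Lower Bounds

We use the two-point distributions of Bubeck et al. (2013) and standard change-of-measure arguments (Auer et al., 2002; Lattimore & Szepesvári, 2020). Part 1 is a routine adaptation, included to fix the dependence on $H$. States not used in a construction are unreachable and lie in the last layer.

### B.1 Proof of Theorem 4.2, Part 1

Put $r=\lfloor(S-1)/(H-1)\rfloor$ states in each of the layers $2,\dots,H$. Every action leads to a uniformly random state among the $r$ states of the next layer. Losses at $s_1$ are zero. Let $\lambda=rA/(8T)$, which is at most $1/4$ because $rA\le2SA/H\le2T$.

Each of these $(H-1)r$ states has one special action, chosen uniformly and independently. Losses are independent and take values in $\{0,-\sigma(2\lambda)^{-1/\alpha}\}$. The nonzero value has probability $2\lambda$ for the special action and $\lambda$ for the others. The moment condition holds, and every nonspecial action has gap $\Delta=\sigma2^{-1/\alpha}\lambda^{1/q}$.

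Fix a state $s$ and the special actions of the other states. Let $\mathbb E_a$ refer to the instance in which $a$ is special at $s$, and $\mathbb E_0$ to the instance with no special action there. The variable
$$F_a=\frac1r\sum_t\pi_t(a|s)\in[0,T/r]$$
has the same mean as the number of visits to $(s,a)$.

Since $\mathrm{kl}(\lambda,2\lambda)\le\lambda$, the chain rule and Pinsker's inequality give
$$\mathbb E_aF_a\le\mathbb E_0F_a+\frac Tr\sqrt{\lambda\,\mathbb E_0F_a/2}.$$
Using $\sum_aF_a=T/r$ and Jensen's inequality,
$$\frac1A\sum_a\mathbb E_aF_a\le\frac Tr\Big(\frac1A+\frac14\Big)\le\frac{3T}{4r}.$$
The regret, averaged over the special actions, is therefore at least $\Delta(H-1)T/4$. As $H-1\ge H/2$ and $(H-1)r\ge S/4$, this is at least
$$\frac{\sigma(SA)^{1/q}(HT)^{1/\alpha}}{16\cdot8^{1/q}}\ge\frac{\sigma(SA)^{1/q}(HT)^{1/\alpha}}{50}.\qquad∎$$

### B.2 Proof of Theorem 4.2, Part 2

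**The instance.** Every action at $s_1$ leads to a uniformly random state among $o_1,\dots,o_r$ in layer 2. Layers $3,\dots,H$ contain disjoint chains $0,\dots,r$, each with $H-2$ states. Within a chain, every action moves forward. At $o_i$, action 2 enters chain $i$ and all other actions enter chain 0. This uses $(r+1)(H-1)$ states.

Losses are deterministic. Action 1 has loss zero everywhere, action 2 at $o_i$ has loss $\Delta_i$, and every other pair has loss $\sigma$. All optimal values are zero, so the gaps equal the losses. By the assumption on the $\Delta_i$,
$$\omega_\Delta(\alpha)\le\sum_i\Delta_i^{1-q}+SA\,\sigma^{1-q}\le2\sum_i\Delta_i^{1-q}.$$

**The alternatives.** Fix $i$ and let
$$\lambda=\Big(\frac{2\Delta_i}{(H-2)\sigma}\Big)^q\le\frac14.$$
At each state of chain $i$, change the loss of action 1 to $-\sigma\lambda^{-1/\alpha}$ with probability $\lambda$, and zero otherwise. In the independent model these $H-2$ losses are independent. In the dependent model they are all equal.

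The moment condition still holds, and the optimal value of chain $i$ is now $-(H-2)\sigma\lambda^{1/q}=-2\Delta_i$. Optimal actions remain unique. At $o_i$, action 2 is optimal and every other action has gap at least $\Delta_i$.

**Change of measure.** Let $N_i$ be the expected number of entries into chain $i$ in the original instance. Let $\mathrm{KL}$ be the divergence of the original law of the observations from the alternative law. Since $\log\frac1{1-\lambda}\le2\lambda$, we have $\mathrm{KL}\le2(H-2)\lambda N_i$ in the independent model and $\mathrm{KL}\le2\lambda N_i$ in the dependent model. Using $H-2\ge H/3$, in both cases
$$\mathrm{KL}\le2\Big(\frac{6\Delta_i}{\Gamma\sigma}\Big)^qN_i.$$

Apply the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ to the event $E=\{\sum_t\pi_t(2|o_i)\ge T/2\}$. It shows that the regrets in the two instances sum to at least $\frac{\Delta_iT}{4r}e^{-\mathrm{KL}}$. Consistency therefore forces $\mathrm{KL}\ge(1-o(1))\log T$.

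In the original instance the regret is at least $\sum_i\Delta_iN_i$. Hence
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge\frac12\Big(\frac{\Gamma\sigma}6\Big)^q\sum_i\Delta_i^{1-q}\ge\frac14\Big(\frac{\Gamma\sigma}6\Big)^q\omega_\Delta(\alpha)\ge\Big(\frac{\Gamma\sigma}{12}\Big)^q\omega_\Delta(\alpha),$$
where the last step uses $q\ge2$. ∎
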